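# Steiner-tree type algorithms work without the network, given enough experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Chiang, Lam, Liu and Poor (2013) showed that a small connected community in a sparse homogeneous network can be recovered from weak node signals when the network is known, and not when it is unknown. We study an unknown $n$-node network on which $m$ experiments are observed. Each experiment has its own arbitrary connected community of at most $k$ nodes, where $k\ge2\log n$. Signals are independent, and errors are averaged over the experiments.

We make two contributions. First, suppose that connected sets of at most $k$ nodes have closed neighborhoods of size at most $\Lambda k$. We give a polynomial-time algorithm that is told $\Lambda$, sees no edge, and makes at most $\epsilon k$ expected errors per experiment on every such network. It needs $(n/k)^2\Lambda^3\operatorname{polylog}n$ experiments and Gaussian signals of strength $(1+\epsilon)\sqrt{2\log\Lambda}+O_\epsilon(1)$. When the least valid $\Lambda$ is large, the leading term is optimal even for algorithms that know the network.

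Second, we determine how many experiments replace a bounded-degree network when $k$ is a fixed power of $n$ and the signal strength is a large constant. With unlimited computation the answer is $\Theta((n/k)\log n)$. In polynomial time it is $(n/k)^{2+o(1)}$, assuming that planted clique is hard at edge densities $N^{-o(1)}$.

## 1 Introduction

Many community detection tasks supply a noisy score for every node and ask for one small connected set. A standard tool is the prize-collecting Steiner tree, which collects high-scoring nodes and pays for the edges that join them (Dittrich et al., 2008; Bailly-Bechet et al., 2011).

Chiang et al. (2013) explained why this works. On sparse homogeneous random networks, connected sets are so rare that signals of constant strength suffice. Without the network, the same signals leave the community buried in false positives. They called this difference the value of the network structure. We ask whether that value can be obtained without being given the network. Two examples motivate the question.

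**Pathways without a reliable interaction map.** Protein interaction maps are incomplete, and the relevant interactions depend on the tissue. Expression measurements, however, are available for many patients and perturbations. Each activates its own pathway in a common network.

**Groups in an unobserved social network.** An analyst may have rough interest scores for many topics but no access to the contact graph. Each topic has its own connected group of followers.

Three features make the problem difficult.

1. *No edge is observed.* The network need not even be identifiable from the data.
2. *No experiment can be decoded alone.* At the signal strengths of interest, almost all high-scoring nodes are false positives.
3. *There is no generative model.* The network may have hubs, and the communities may overlap or repeat in any pattern.

### 1.1 Existing algorithms

Earlier work falls into two categories.

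The first takes the network as input. It includes the analysis of Chiang et al. (2013), scan statistics for anomalous clusters (Arias-Castro et al., 2011; Chitra et al., 2021), and the Steiner-tree projections of Hegde et al. (2015) for graph-structured sparsity.

The second learns the structure. Angluin et al. (2015) greedily construct a sparse graph in which given sets are connected. Netrapalli and Sanghavi (2012) learn a network from epidemic cascades, and Hoffmann and Caramanis (2019) allow noisy infection times. Shervashidze and Bach (2015) learn group weights for structured sparsity from many noisy tasks by variational inference, and evaluate the method empirically.

Two obstacles separate these methods from our problem.

**The communities are unavailable.** The network-learning guarantees above assume that we know exactly which nodes belong to each set or cascade. Here those sets are what we seek.

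**Correlation does not give connectivity.** One could join each node to the few nodes most correlated with it. But one large, frequently repeated community can fill these lists and exclude the edges that the other communities need.

### 1.2 Our contribution

**The known-network threshold without the network.** From polynomially many experiments we build a surrogate network, and we run a Steiner-tree algorithm on it. For every network, the required Gaussian signal strength is at most $(1+\epsilon)\sqrt{2\log\Lambda}+O_\epsilon(1)$, where $\Lambda$ is a given bound on the neighborhood ratio defined in Section 2. When this ratio is large and the bound is tight, knowing the network cannot improve the leading term. On the random networks of Chiang et al., constant strength suffices. We know of no earlier guarantee of this kind for an unobserved network.

**The value of the network, measured in experiments.** Take bounded degrees, $k=\lceil n^\zeta\rceil$ with $0<\zeta<1$, and a large constant signal strength. Order $(n/k)\log n$ experiments are necessary and sufficient. Our polynomial-time algorithm uses $(n/k)^2\operatorname{polylog}n$, and the exponent 2 is optimal under the planted clique hypothesis stated in Section 5. Between these two scales, the signals contain enough information and the network is needed only to make the computation feasible.

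### 1.3 Organization

Section 2 sets up the model. Section 3 gives the statistical lower bounds. Section 4 contains the algorithm and its analysis. Section 5 treats Gaussian signals and the number of experiments. The remaining proofs are in the appendices.

## 2 The model

Let $G=(V,E)$ be an undirected graph on $n$ nodes. We write $N[T]$ for the set $T$ together with its neighbors. Logarithms are natural, and arithmetic on real numbers has unit cost.

**The community structure.** Experiment $j\in\{1,\dots,m\}$ has a community $S_j\subseteq V$ of size at most $k$, which is empty or connected in $G$. The communities are fixed before the signals are drawn. We write $K=n/k$.

**The signal structure.** Every pair $(j,v)$ carries an independent signal. A *Gaussian signal of strength $\mu$* has law $N(\mu,1)$ if $v\in S_j$ and $N(0,1)$ otherwise. We also consider *marks* $X_{jv}\in\{0,1\}$, such as the outputs of a weak classifier. A non-member is marked with a known probability $p$.

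**The goal.** An algorithm sees the signals and outputs $\hat S_1,\dots,\hat S_m$. Its *risk* is

$$\frac1{mk}\,\mathrm E\sum_j|\hat S_j\triangle S_j|.$$

Returning empty sets has risk at most 1. Risk $\epsilon$ corresponds to a $(1+\epsilon,\epsilon)$-detector of Chiang et al., on average over the experiments.

**The neighborhood ratio.** Our main results depend on the network through

$$\Lambda_k(G)=\frac1k\max\{|N[T]|:\ T\text{ connected},\ |T|\le k\}.$$

This is at most the maximum degree plus one, and it can be far smaller. The following elementary facts are proved in Appendix A.

**Lemma 2.1.**

*(a) For every integer $\ell\ge1$, a connected set $T$ is a union of at most $\lceil2|T|/\ell\rceil$ connected sets of size at most $\ell$. In particular, $|N[T]|\le4\Lambda_k(G)k$ if $|T|\le2k$.*

*(b) Suppose a graph has nonnegative edge weights that sum to at most $1/e$ at every node. Weight each subtree by the product of its edge weights. Then the subtrees containing any given node have total weight at most $e$.*

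*(c) If $G$ has independent edges and all expected degrees are at most $d$, where $d\ge1$, then for $k\ge\log n$ we have $\Lambda_k(G)\le7d$ with probability at least $1-e/n^2$.*

Part (c) covers the exponential tail family of Chiang et al.

**Highlight of the techniques.** We do not estimate $G$. We add matchings to an empty graph, favoring pairs that occur together in experiments where one endpoint still has few neighbors in the community. That condition cannot be observed, but a product of centered marks is an adequate substitute for it.

Each member can be helped only a limited number of times, so eventually no matching helps much. A decomposition of $G$ into a low-degree part and groups around hubs then shows that the communities have few components in the new graph. Repeating the construction at several scales gives the edge costs for the Steiner tree.

## 3 Lower bounds

The first bound is the benchmark for algorithms that know the network.

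**Proposition 3.1.** *For every $\epsilon\in(0,1)$ there is a $C$ with the following property. Let $k\ge C$ and $\Lambda_k(G)\ge C$, and let the signals be Gaussian with*

$$\mu\le(1-\epsilon)\sqrt{2\log\Lambda_k(G)}.$$

*For every $m$, every algorithm, even one that knows $G$, has risk at least $1-\epsilon$ for some choice of communities.*

The second shows that a small number of experiments cannot replace the network.

**Proposition 3.2.** *For every $\epsilon\in(0,1)$ there is a $C$ with the following property. Let $K\ge C$ and $k\ge C\log n$, and let the signals be Gaussian with*

$$\big\lceil m/\lfloor K\rfloor\big\rceil\,\mu^2\le(2-\epsilon)\log K.$$

*Every algorithm that is not given the network has risk at least $1-\epsilon$ on some instance whose network is a disjoint union of paths.*

Both proofs are in Appendix B. They adapt the standard lower bound for sparse variable selection (Butucea et al., 2018; Abraham et al., 2024).

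## 4 An algorithm for every network

Our main theorem is stated for marks.

**Theorem 4.1.** *For every $\epsilon\in(0,1)$ there are $\delta>0$ and $C$ such that the following holds. Let $\Lambda\ge1$ be an integer, $n\ge C$, $2\log n\le k\le n$, and*

$$m\ge CK^2\Lambda^3\log^{13}n.$$

*Suppose each member is marked with probability at least $1-\delta$, and each non-member with probability $p\le\delta\Lambda^{-1-\epsilon}$. There is a polynomial-time algorithm, given only the marks and $p,\Lambda,\epsilon$, whose risk is at most $\epsilon$ for every network with $\Lambda_k(G)\le\Lambda$ and every choice of communities.*

**The role of $G$.** The algorithm never uses $G$, so the theorem applies to the most favorable network in which the communities are connected. For example, hubs that belong to no community can be ignored.

**Individual experiments.** The algorithm treats the experiments symmetrically. If the communities are drawn independently from any one distribution, each experiment therefore has expected error at most $\epsilon k$.

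We have not optimized the powers of $\Lambda$ and $\log n$. Throughout this section the marks satisfy the assumptions of the theorem, with $\delta\le1/4$.

### 4.1 Learning a surrogate network

Fix an integer scale $h$ with $2\le h\le k$, and set

$$s=h^3,\qquad t=\Lambda h^6.$$

Let $Y_{jv}=X_{jv}-p$. Its mean is 0 for a non-member and lies in $[1/2,1]$ for a member. For $A\subseteq V$, define

$$\psi_j(A)=\min\Big\{1,\ \prod_{x\in A}(1-Y_{jx}/s)\Big\}.$$

**The procedure Learn($h$).** Start with the empty graph $H$ on $V$, and repeat the following $t$ times.

- *Step 1. Score.* With $N_H(v)$ denoting the neighbors of $v$ in $H$, give every non-edge $uv$ the score
$$\hat w_H(uv)=\sum_jY_{ju}Y_{jv}\big(\psi_j(N_H(u))+\psi_j(N_H(v))\big).$$
- *Step 2. Match.* Add to $H$ a matching of non-edges, not necessarily perfect, of maximum total score.

The output has maximum degree at most $t$. Write $\operatorname{cc}(\cdot)$ for the number of connected components.

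**Proposition 4.2.** *Suppose $\Lambda_k(G)\le\Lambda$ and $m\ge4K^2\Lambda^3h^{12}\log n$. With probability at least $1-2n^{-4}$, the output $H$ of Learn($h$) satisfies*

$$\sum_j\operatorname{cc}(H[S_j])\le2000\,mk/h.$$

We first show that $\psi_j(A)$ registers whether $A$ contains many members. For a fixed set $A$, let $\bar\psi_j(A)=\mathrm E\,\psi_j(A)$.

**Lemma 4.3.** *Let $|A|\le t$ and $d=|A\cap S_j|$. Then $\bar\psi_j(A)\le(1-\frac1{2s})^d$. If $d<s$, then $\bar\psi_j(A)\ge1/30$.*

*Proof.* Let $W=\prod_{x\in A}(1-Y_{jx}/s)$, which is positive. By independence,

$$(1-1/s)^d\le\mathrm EW\le\big(1-\tfrac1{2s}\big)^d.$$

This gives the upper bound. It also gives $\mathrm EW\ge1/e$ when $d<s$.

A member contributes a factor of at most $1-1/s+1/s^2\le1$ to $\mathrm EW^2$. A non-member contributes at most $1+p/s^2$. Hence $\mathrm EW^2\le e^{pt/s^2}=e^{p\Lambda}\le e$. When $d<s$, Cauchy–Schwarz gives

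$$\bar\psi_j(A)\ge\mathrm E\frac W{1+W}\ge\frac{(\mathrm EW)^2}{\mathrm EW+\mathrm EW^2}\ge\frac{e^{-2}}{1+e}>\frac1{30}.\qquad\square$$

Given a graph $H'$, call $v\in S_j$ *poor in experiment $j$* if it has fewer than $s$ neighbors in $H'[S_j]$. A *fractional matching* assigns weights $x_{uv}\ge0$ to unordered pairs, with $\sum_ux_{uv}\le1$ for every $v$. Put

$$\tau=\frac{smk}t=\frac{mk}{\Lambda h^3}.$$

**Lemma 4.4.** *Under the assumptions of Proposition 4.2, with probability at least $1-2n^{-4}$, the procedure passes through a graph $H'$ such that every fractional matching $x$ satisfies*

$$\sum_j\ \sum_{\substack{v\in S_j\\ v\text{ poor in }j}}\ \sum_{\substack{u\in S_j\setminus\{v\}\\ uv\notin H'}}x_{uv}\le960\,\tau.\tag{1}$$

*Proof.* Fix distinct nodes $u,v$ and a set $A\subseteq V\setminus\{u,v\}$ with $|A|\le t$. The variables $Y_{ju}Y_{jv}\psi_j(A)$ are independent over $j$ and lie in $[-1,1]$. By Hoeffding's inequality, their sum deviates from its mean by more than $\tau/n$ with probability at most

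$$2\exp\Big(-\frac m{2K^2\Lambda^2h^6}\Big)\le2n^{-2t}.$$

There are at most $n^{t+2}$ triples $(u,v,A)$, and $t\ge64$. So with probability at least $1-2n^{-4}$, no such deviation occurs. We work on this event, which also covers sets $A$ chosen from the data.

For a non-edge $uv$ of $H$, neither $N_H(u)$ nor $N_H(v)$ contains $u$ or $v$. Thus the score of any matching of non-edges is within $\tau$ of its weight under

$$w_H(uv)=\sum_{j:\,u,v\in S_j}\mathrm EY_{ju}\,\mathrm EY_{jv}\,\big(\bar\psi_j(N_H(u))+\bar\psi_j(N_H(v))\big).$$

Add up the weights of the $t$ chosen matchings, each evaluated when it is chosen. A pair $(j,v)$ with $v\in S_j$ contributes only when $v$ is matched to another member of $S_j$. Each such round raises $|N_H(v)\cap S_j|$ by one. By Lemma 4.3, the sum is at most

$$mk\sum_{d\ge0}\big(1-\tfrac1{2s}\big)^d=2smk.$$

Some round therefore chooses a matching of weight at most $2\tau$. Let $H'$ be the graph at the start of that round. The chosen matching has maximum score, so every matching of non-edges has $w_{H'}$-weight at most $4\tau$.

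Now form a matching of non-edges greedily, in decreasing order of $w_{H'}$. Let $y_v$ be the weight of its edge at $v$, or 0 if there is none. Every non-edge satisfies $w_{H'}(uv)\le y_u+y_v$, so

$$\sum_{uv\notin H'}x_{uv}w_{H'}(uv)\le\sum_vy_v\le8\tau.$$

By Lemma 4.3, an experiment containing $u$ and $v$ contributes at least $1/120$ to $w_{H'}(uv)$ for each poor endpoint. This proves (1). □

We now construct two fractional matchings from $G$. They are used only in the analysis.

*Proof of Proposition 4.2.* Adding edges cannot increase the number of components, so it suffices to treat the graph $H'$ of Lemma 4.4. Let $D=\Lambda h^2$. We form disjoint *groups* of nodes in two stages, using adjacency in $G$.

1. While some node has at least $D$ ungrouped neighbors, make these neighbors a group, with that node as its *center*.
2. Choose a set $Z\subseteq V$. Every remaining node with a neighbor in $Z$ selects one such neighbor. The nodes that select $z$ form a group with center $z$.

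A node that is still ungrouped is *plain* if its degree is less than $D$, and *lost* otherwise.

Suppose $Z$ contains each node independently with probability $1/(\Lambda h)$. Then $\mathrm E|Z\cap N[S_j]|\le k/h$, and each node is lost with probability at most $e^{-h}\le1/h$. We can therefore fix $Z$ so that

$$\sum_j\big(|Z\cap N[S_j]|+\#\{\text{lost nodes in }S_j\}\big)\le2mk/h.\tag{2}$$

At most $k$ groups meet $S_j$. Adding their centers to $S_j$ gives a connected set of at most $2k$ nodes, whose closed neighborhood contains these groups. By Lemma 2.1(a),

$$\sum_{\text{groups }P\text{ meeting }S_j}|P|\le4\Lambda k.\tag{3}$$

Hence at most $4\Lambda k/D\le2k/h$ first-stage groups meet $S_j$. At most $|Z\cap N[S_j]|$ second-stage groups do.

Call a group $P$ *thin in $j$* if $|P\cap S_j|<|P|/(\Lambda h)$. By (3), at most $4k/h$ nodes of $S_j$ lie in thin groups.

We count the components of the graphs $H'[S_j]$, summed over $j$, in three classes.

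*Exceptional components.* A component is exceptional if it

- equals $S_j$,
- contains a node that is not poor,
- contains a lost node or a node of a thin group, or
- contains more than half of $P\cap S_j$ for some group $P$ meeting $S_j$.

There are at most $m\le mk/h$ of the first kind. Those of the second kind have more than $s$ nodes, so they also number at most $mk/h$. Each group gives at most one component of the last kind per experiment. By (2) and the bounds following (3), the last two kinds number at most $8mk/h$. The total is at most $10mk/h$.

*Other components that meet a group.* Choose a node $v$ of the component that lies in a group $P$. Then $v$ is poor, $P$ is not thin, and at least $|P|/(2\Lambda h)$ nodes of $P\cap S_j$ lie outside the component.

Give every pair inside a group $P$ the weight $1/|P|$. This is a fractional matching, and the component contributes at least $1/(2\Lambda h)$ to (1). There are thus at most $1920\Lambda h\tau\le960mk/h$ such components.

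*The remaining components.* These consist of poor, plain nodes and are proper subsets of $S_j$. Since $G[S_j]$ is connected, an edge of $G$ joins the component to the rest of $S_j$. This edge is not in $H'$.

The edges of $G$ with a plain endpoint form a graph of maximum degree less than $D$. Indeed, plain nodes have degree less than $D$, and after the first stage every node has fewer than $D$ ungrouped neighbors. Giving these edges weight $1/D$ yields a fractional matching, to which each remaining component contributes at least $1/D$ in (1). There are thus at most $960D\tau=960mk/h$ of them.

The three classes total at most $1930mk/h$. □

### 4.2 Recovering the communities

We use the following guarantee for the algorithm of Goemans and Williamson (1995). See Archer et al. (2011) for this Lagrangian-preserving form.

**Lemma 4.5.** *Given a graph with a root $o$, nonnegative edge costs and nonnegative node prizes, one can find in polynomial time a tree $F\ni o$ such that every tree $T\ni o$ satisfies*

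$$\operatorname{prize}(F)-\tfrac12\operatorname{cost}(F)\ge\operatorname{prize}(T)-\operatorname{cost}(T).$$

Set

$$\kappa=\frac{\epsilon^2}{30},\qquad\theta=\frac{\epsilon\kappa}{25000},\qquad\delta=\frac{e^{-5/\theta}}{30},\qquad I=\lceil\log_2\log n\rceil,\qquad R=2^I.$$

Then $\log n\le R\le2\log n\le k$.

**The algorithm.**

- *Step 1. Learn.* For $i=1,\dots,I$, let $H_i$ be the output of Learn($2^i$). Let $\Gamma$ be their union. The *level* of an edge is the least $i$ for which it lies in $H_i$. Add a root $o$, joined to every node by an edge of level $R$.
- *Step 2. Connect.* In experiment $j$, give each marked node prize $\kappa$, and all other nodes prize 0. An edge costs $\theta$ times its level, plus its number of unmarked endpoints in $V$. Compute a tree $F_j$ by Lemma 4.5. Output its marked nodes as $\hat S_j$.

The graph $\Gamma$ depends on the marks that we decode, so we prove the next two lemmas uniformly over its possible values. It is built from

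$$L=\sum_{i\le I}\Lambda64^i\le128\Lambda\log^6n$$

matchings. It therefore has at most $n^{nL}$ possible values, levels included. For large $C$, the assumption on $m$ gives

$$\delta^2mk\ge4nL^2\log n.\tag{4}$$

The first lemma says that the true communities are cheap to connect.

**Lemma 4.6.** *With probability at least $1-2In^{-4}-n^{-nL}$, at most $3\delta mk$ members are unmarked in total, and there are trees $T_j$ on $S_j\cup\{o\}$ with $\sum_j\operatorname{cost}(T_j)\le4004\,\theta mk$.*

*Proof.* Build a spanning forest of $\Gamma[S_j]$ greedily in increasing order of level, breaking ties by a fixed rule. Join the least node of each component to $o$. The resulting tree $T_j$ depends only on $\Gamma$ and $S_j$.

It has at most $k$ edges. For $1\le i<R$, at most $\operatorname{cc}(H_{\min(i,I)}[S_j])$ of them have level greater than $i$. By Proposition 4.2, except with probability $2In^{-4}$, the levels in all the trees sum to at most

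$$mk+\sum_{i=1}^I\frac{2000mk}{2^i}+R\cdot\frac{2000mk}R\le4001mk.$$

The remaining cost is

$$U=\sum_j\sum_{v\in S_j}\deg_{T_j}(v)(1-X_{jv}).$$

For fixed $\Gamma$, its mean is at most $2\delta mk$, and its squared coefficients sum to at most $2mk(L+1)\le4Lmk$. Hoeffding's inequality and (4) give

$$\Pr[U>3\delta mk]\le e^{-\delta^2mk/(2L)}\le n^{-2nL}.$$

Take a union bound over $\Gamma$. Both claims follow, since $\delta\le\theta$ and $U$ is at least the number of unmarked members. □

The second lemma says that false positives are expensive to reach. Put $b=\log(2e\Lambda)+5/\theta$, and let $\mathrm{FP}=\sum_j|\hat S_j\setminus S_j|$.

**Lemma 4.7.** *With probability at least $1-n^{-nL}$,*

$$\epsilon\,\mathrm{FP}\le\sum_j\operatorname{cost}(F_j)+3mk/b.$$

*Proof.* Fix $\Gamma$ and $j$. A *graft* is a family of disjoint trees in the rooted graph, with one tree rooted at each node of $S_j\cup\{o\}$. Its other nodes are non-members. If $v$ is such a node, let $\ell_v$ be the level of the edge to its parent. Define the *gain* of the graft as the following sum over these nodes:

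$$b\sum_v\big(\epsilon X_{jv}-\theta\ell_v-(1-X_{jv})\big).$$

Let $g_j$ be the maximum gain of a graft.

Our parameters satisfy $b\theta\ge5$ and $e^{-b}\le1/(2e\Lambda)$. Since $4e^2<30$, they also satisfy $pe^{\epsilon b}\le1/(2e\Lambda)$. Each non-root node therefore contributes to $\mathrm E\,e^{\text{gain}}$ a factor of at most

$$e^{-5\ell_v}(pe^{\epsilon b}+e^{-b})\le\frac{e^{-5\ell_v}}{e\Lambda}.$$

Give an edge of level $\ell$ the weight $e^{-5\ell}/(e\Lambda)$. At a node of $V$ these weights sum to at most

$$\frac1e\Big(\sum_{i\ge1}64^ie^{-5i}+e^{-5R}\Big)\le\frac1e.$$

At $o$ they sum to at most $ne^{-5R}/e\le1/e$. Sum over grafts, drop the disjointness requirement, and apply Lemma 2.1(b) at each root. This gives $\mathrm E\,e^{g_j}\le e^{k+1}$.

For fixed $\Gamma$ the $g_j$ are independent. By Markov's inequality and (4),

$$\Pr\Big[\sum_jg_j>3mk\Big]\le e^{-mk}\le n^{-2nL}.$$

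Again take a union bound over $\Gamma$.

Finally, root $F_j$ at $o$ and keep only the parent edges of non-members. This defines a graft, in which the edge of $v$ costs at least $\theta\ell_v+1-X_{jv}$. Hence $b\big(\epsilon|\hat S_j\setminus S_j|-\operatorname{cost}(F_j)\big)\le g_j$. Sum over $j$. □

*Proof of Theorem 4.1.* The algorithm computes $L$ maximum-weight matchings and $m$ trees, so it runs in polynomial time. For large $n$, both lemmas hold with probability at least $1-n^{-2}$. Assume that they do.

Comparing $F_j$ with the one-node tree in Lemma 4.5 gives

$$\sum_j\operatorname{cost}(F_j)\le2\kappa(mk+\mathrm{FP}).$$

Since $3/b\le\kappa$ and $2\kappa\le\epsilon/2$, Lemma 4.7 yields

$$\mathrm{FP}\le6\kappa mk/\epsilon=\epsilon mk/5.$$

Comparing $F_j$ with $T_j$ shows that the number of marked members missing from the outputs is at most

$$\mathrm{FP}+\frac1\kappa\sum_j\operatorname{cost}(T_j)\le2\epsilon mk/5.$$

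At most $3\delta mk\le\epsilon mk/5$ members are unmarked. The total error is therefore at most $4\epsilon mk/5$. The failure event adds at most $1/n\le\epsilon/5$ to the risk. □

## 5 The Gaussian signal case: what the network is worth

Thresholding turns Gaussian signals into marks.

**Corollary 5.1.** *Let $\epsilon,n,k,m,\Lambda$ be as in Theorem 4.1. There is a constant $C_\epsilon$ such that, for Gaussian signals with*

$$\mu\ge(1+\epsilon)\sqrt{2\log\Lambda}+C_\epsilon,$$

*a polynomial-time algorithm given only the signals, $\Lambda$ and $\epsilon$ has risk at most $\epsilon$ on every network with $\Lambda_k(G)\le\Lambda$.*

*Proof.* Mark the signals that exceed $x_0=\sqrt{2(1+\epsilon)\log\Lambda+2\log(1/\delta)}$. Then $p\le e^{-x_0^2/2}=\delta\Lambda^{-1-\epsilon}$. With $C_\epsilon=2\sqrt{2\log(1/\delta)}$ we have $\mu-x_0\ge\sqrt{2\log(1/\delta)}$, so each member is marked with probability at least $1-\delta$. Apply Theorem 4.1. □

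Take $\Lambda=\lceil\Lambda_k(G)\rceil$ and compare with Proposition 3.1. Along any sequence of networks with $\Lambda\to\infty$ and enough experiments, the recovery threshold is $(1+o(1))\sqrt{2\log\Lambda}$, whether or not the network is given.

It remains to ask how many experiments are needed. With unlimited computation, far fewer suffice (Appendix C).

**Proposition 5.2.** *Let $d,\Lambda\ge1$ be integers and $k\ge\log n$. Consider Gaussian signals on networks with at most $dn$ edges and $\Lambda_k(G)\le\Lambda$. An exhaustive search that knows $d,\Lambda,k,\mu$, but not $G$, has risk*

$$O\left(\frac1{\mu^2}\Big(\log(e\Lambda)+\frac{dK\log n}m\Big)\right).$$

To show that efficient algorithms need more, we use the planted clique model $\mathrm{PC}(N,\sigma,\rho)$. Each of $N$ vertices joins a hidden clique independently with probability $\sigma$. Every pair not inside the clique is an edge independently with probability $\rho\le1/2$.

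**The planted clique hypothesis at density $\rho=\rho(N)$.** For every fixed $c>0$ and every sequence $\sigma$ with $N^{-1+c}\le\sigma\le N^{-1/2-c}$, every randomized polynomial-time algorithm finds the hidden clique with probability $o(1)$.

Hajek et al. (2015) assume the corresponding detection statement at every constant density. As they note, Applebaum et al. (2010) use it at density $2^{-\log^{0.99}N}$. We do not derive these assumptions from the more familiar case $\rho=1/2$. All parameter sequences below are taken to be efficiently computable.

**Theorem 5.3.** *Fix $\zeta,\gamma\in(0,1)$. Let $k=\lceil n^\zeta\rceil$ and $m\le K^{2-\gamma}$. Assume one of the following.*

- *The signals are marks with fixed rates $p$ for non-members and $q$ for members, where $0<p<q\le1$, and the hypothesis holds at density $p/2$.*
- *The signals are Gaussian with $\mu=o(\sqrt{\log n})$, and the hypothesis holds at all densities $N^{-o(1)}$.*

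*Then no randomized polynomial-time algorithm that is not given the network has risk at most $1/2000$, for all large $n$, on all instances of maximum degree at most 4.*

The proof is in Appendix D. For constant $\mu$, the single density $2^{-\log^{0.99}N}$ suffices.

The table summarizes the results for a fixed degree bound of at least 4, $k=\lceil n^\zeta\rceil$, a fixed target risk of at most $1/2000$, and a sufficiently large constant $\mu$.

| Number of experiments | Recovery without the network |
|---|---|
| $m=o(K\log n)$ | Impossible (Proposition 3.2) |
| $K\log n\le m\le K^{2-\gamma}$ | Possible (Proposition 5.2), but not in polynomial time under the hypothesis (Theorem 5.3) |
| $m\ge CK^2\log^{13}n$ | Possible in polynomial time (Corollary 5.1) |

## References

K. Abraham, I. Castillo, and É. Roquain. Sharp multiple testing boundary for sparse sequences. *Annals of Statistics*, 2024.

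D. Angluin, J. Aspnes, and L. Reyzin. Network construction with subgraph connectivity constraints. *Journal of Combinatorial Optimization*, 2015.

B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. In *STOC*, 2010.

A. Archer, M. Bateni, M. Hajiaghayi, and H. Karloff. Improved approximation algorithms for prize-collecting Steiner tree and TSP. *SIAM Journal on Computing*, 2011.

E. Arias-Castro, E. Candès, and A. Durand. Detection of an anomalous cluster in a network. *Annals of Statistics*, 2011.

M. Bailly-Bechet et al. Finding undetected protein associations in cell signaling by belief propagation. *PNAS*, 2011.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*, 2018.

C. Butucea, M. Ndaoud, N. Stepanova, and A. Tsybakov. Variable selection with Hamming loss. *Annals of Statistics*, 2018.

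M. Chiang, H. Lam, Z. Liu, and V. Poor. Why Steiner-tree type algorithms work for community detection. In *AISTATS*, 2013.

U. Chitra, K. Ding, J. Lee, and B. Raphael. Quantifying and reducing bias in maximum likelihood estimation of structured anomalies. In *ICML*, 2021.

M. Dittrich et al. Identifying functional modules in protein–protein interaction networks: an integrated exact approach. *Bioinformatics*, 2008.

M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 1995.

B. Hajek, Y. Wu, and J. Xu. Computational lower bounds for community detection on random graphs. In *COLT*, 2015.

C. Hegde, P. Indyk, and L. Schmidt. A nearly-linear time framework for graph-structured sparsity. In *ICML*, 2015.

J. Hoffmann and C. Caramanis. Learning graphs from noisy epidemic cascades. arXiv:1903.02650, 2019.

H. Kesten. *Percolation Theory for Mathematicians*. Birkhäuser, 1982.

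Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 2015.

P. Netrapalli and S. Sanghavi. Learning the graph of epidemic cascades. In *SIGMETRICS*, 2012.

N. Shervashidze and F. Bach. Learning the structure for structured sparsity. *IEEE Transactions on Signal Processing*, 2015.

## A Proof of Lemma 2.1

(a) A walk around a spanning tree of $T$ lists $2|T|-1$ nodes, with repetition. Cut it into segments of at most $\ell$ nodes.

(b) Let $A_i$ be the maximum, over roots, of the total weight of the subtrees of depth at most $i$. Then $A_0=1$. At a root $u$, each incident edge is either omitted or continued by a tree of smaller depth. Writing $z_{uv}$ for the edge weights,

$$A_{i+1}\le\max_u\prod_v(1+z_{uv}A_i)\le e^{A_i/e}.$$

By induction, $A_i\le e$ for all $i$.

(c) Apply (b) with $z_{uv}=\Pr[uv\in E]/(ed)$. The expected number of subtrees of $G$ with at most $k$ nodes is at most $en(ed)^k\le en\,e^{dk}$.

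The number of edges leaving the node set of a given tree is independent of the tree's edges. Its exponential moment is at most $e^{(e-1)dk}$, so it exceeds $6dk$ with probability at most $e^{-4dk}$. A union bound gives failure probability at most $en\,e^{-3dk}\le e/n^2$. □

## B Proofs of the lower bounds

Put $\eta=\epsilon/10$. Suppose a bit equals 1 with probability $\pi$, and we observe $N(\nu,1)$ if it is 1 and $N(0,1)$ otherwise. The Bayes rule is a likelihood ratio test. Counting only its misses, every guess errs with probability at least

$$\pi\,\Phi\Big(\frac1\nu\log\frac{1-\pi}\pi-\frac\nu2\Big),$$

where $\Phi$ is the standard normal distribution function. Consequently, for all $\pi$ small enough in terms of $\eta$,

$$\nu^2\le(2-\eta)\log(1/\pi)\quad\Longrightarrow\quad\Pr[\text{error}]\ge(1-\eta)\pi.\tag{5}$$

*Proof of Proposition 3.1.* Write $\Lambda=\Lambda_k(G)$. By Lemma 2.1(a), a set attaining this ratio is covered by at most $3/\eta$ connected sets of size at most $\eta k$. For one of them, $T$, the set $W=N[T]\setminus T$ has at least $\eta\Lambda k/4$ nodes.

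Form $S$ from $T$ by adding each node of $W$ independently with probability

$$\pi=(1-2\eta)k/|W|\le4/(\eta\Lambda).$$

The set $S$ is connected. For large $\Lambda$, (5) shows that every estimate of $S$ has expected error at least $(1-3\eta)k$.

We now condition on $|S|\le k$, which fails with probability at most $1/(\eta^2k)$ by Chebyshev's inequality. Under this condition, replacing outputs larger than $2k$ by the empty set cannot increase the error. For an estimator so modified, the error when $|S|>k$ is at most $3|S|$. Since $\mathrm E|S|^2\le2k^2$, Cauchy–Schwarz bounds the contribution of that event by $\eta k$ for large $k$. The conditional Bayes error is therefore at least $(1-4\eta)k$.

Draw the $S_j$ independently from this conditional law. The other experiments carry no information about $S_j$, so the Bayes risk is at least $1-4\eta$. □

*Proof of Proposition 3.2.* Let $B=\lfloor K\rfloor$. Independently give each node one of $B$ labels, each with probability $\pi=(1-\eta)/K$, and otherwise no label. Join each label class into a path. Let the experiments cycle through these classes, so that each is used at most $\lceil m/B\rceil$ times.

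Consider guessing whether $v$ has label $\ell$. Reveal the labels of all other nodes, and reveal the label of $v$ if it has one other than $\ell$. Nothing is revealed about $v$ with probability $P_0=1-(B-1)\pi\ge\eta$.

In that case the conditional prior is $\pi/P_0\le1/(\eta K)$. The normalized sum of the relevant signals at $v$ is a sufficient statistic, with $\nu^2\le\lceil m/B\rceil\mu^2$. For large $K$, (5) gives an overall error probability of at least $(1-\eta)\pi$. Summing over nodes and experiments, the Bayes risk is at least $(1-\eta)^2$.

By a Chernoff bound, some class exceeds size $k$ with probability at most $ne^{-\eta^2k/4}\le n^{-2}$. Excluding this event lowers the risk by at most $1/n$. □

## C Proof of Proposition 5.2

We count connected sets by the exploration argument used in percolation theory (Kesten, 1982). Start from one member. Repeatedly examine the least unexamined neighbor of the members found so far, and record whether it is a member. The resulting binary string determines the set. It has length at most $\Lambda k$ and at most $k$ ones, and we pad it with zeros. A fixed network thus has at most

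$$1+n\sum_{i\le k}\binom{\Lambda k}i\le2n(e\Lambda)^k$$

possible communities.

There are at most $n^{2dn}$ networks. Hence the family $\mathcal F$ of feasible tuples $(S_1,\dots,S_m)$ satisfies

$$\log|\mathcal F|=O\big(dn\log n+mk\log(e\Lambda)\big).$$

Output the tuple of maximum likelihood. A tuple at Hamming distance $x$ from the truth is at least as likely as the truth with probability at most $e^{-\mu^2x/8}$. A union bound and integration over $x$ give expected distance at most $8(\log|\mathcal F|+1)/\mu^2$. Divide by $mk$. □

## D Proof of Theorem 5.3

Suppose an algorithm has risk at most $\epsilon_0=1/2000$. Running it on batches gives the same risk for any multiple of $m$. We may therefore assume $K^{2-\gamma}\le m\le2K^{2-\gamma}$.

**A random instance.** Set

$$B=\lfloor K\rfloor,\qquad r=\frac m{2B},\qquad b=\min\{\lfloor k/2\rfloor,\lceil4r\rceil\},\qquad J=\Big\lfloor\frac k{2b}\Big\rfloor.$$

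Both $r$ and $b$ are $n^{\Omega(1)}$, and $k/4\le Jb\le k/2$. If $J\ge2$, then $b\ge4r$.

Choose disjoint sets $V_1,\dots,V_J\subseteq V$ of size $2Bb$. Separately for each $i$, label the nodes of $V_i$ and all $m$ experiments independently. Each of $B$ labels has probability $1/(2B)$, and otherwise no label is given. A *block* is a label class in some $V_i$. It is *used* by the experiments with the same label in the $i$th labeling. Let $S_j$ be the union of the blocks used by $j$.

Except with probability $e^{-n^{\Omega(1)}}$, every block has between $b/2$ and $2b$ nodes and is used between $r/2$ and $2r$ times. Then $|S_j|\le k$.

On this event there is a suitable network. Join each block into a path. If $J\ge2$, a block has at least as many nodes as uses, so we can reserve a different node for each use. For each experiment, join its reserved nodes into a path. Every nonempty $S_j$ is now connected, and the maximum degree is at most 4. The algorithm's expected total error on this random instance is therefore at most $2\epsilon_0mk$.

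Choose a block $Q\subseteq V_i$ uniformly and independently of the instance. The expected error within $V_i$, summed over the experiments that use $Q$, is at most

$$\frac{2\epsilon_0mk}{JB}\le16\epsilon_0rb.$$

By Markov's inequality, with probability at least $1/2-o(1)$ some experiment $j$ satisfies

$$|(\hat S_j\cap V_i)\triangle Q|\le64\epsilon_0b\le|Q|/10.\tag{6}$$

**Converting edges to signals.** We use a standard change of distribution (Ma and Wu, 2015; Hajek et al., 2015; Brennan et al., 2018). Let $\mathcal D_1$ and $\mathcal D_0$ be the signal laws of members and non-members. For marks, take $\rho=p/2$. For Gaussian signals, take $\rho=n^{-o(1)}$ with $\log\frac1{2\rho}\ge5\mu\sqrt{\log n}$.

In both cases the likelihood ratio $d\mathcal D_1/d\mathcal D_0$ is at most $1/(2\rho)$, except on a set of $\mathcal D_1$-probability at most $n^{-8}$. Let $\mathcal D_1'$ be $\mathcal D_1$ conditioned on this bound. Then $\rho\mathcal D_1'\le\mathcal D_0$.

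Map an edge to a sample from $\mathcal D_1'$, and a non-edge to a sample from $(\mathcal D_0-\rho\mathcal D_1')/(1-\rho)$. Both laws can be sampled by rejection. A pair that is an edge with probability $\rho$ produces exactly $\mathcal D_0$. A clique edge produces a law within total variation distance $n^{-8}$ of $\mathcal D_1$.

**Embedding the clique.** Choose the index $i$ and the label $\ell$ of $Q$ first. Sample all labelings except the $i$th. In the $i$th, sample only which nodes and experiments have each label other than $\ell$. Call the rest *undecided*. Each of these has label $\ell$ independently with probability $\sigma=1/(B+1)$.

Identify the undecided nodes and experiments with distinct vertices of a graph drawn from $\mathrm{PC}(N,\sigma,\rho)$, where $N=m+2Bb$. Let membership in the clique determine label $\ell$. Since $N=\Theta(K^{2-\gamma})$, we have $\log N=\Theta(\log n)$ and $\sigma=\Theta(N^{-1/(2-\gamma)})$, so the hypothesis applies.

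For an undecided experiment and an undecided node, generate the signal from the corresponding pair of the graph. Every other signal has a known law and can be sampled directly. The joint law of labels and signals is within total variation distance $mn\cdot n^{-8}=o(1)$ of the random instance above. Hence (6) still holds with probability at least $1/2-o(1)$.

**Finding the clique.** For each $j$, let $A_j$ be the set of undecided nodes in $\hat S_j$. Form a candidate consisting of the vertices adjacent to at least three quarters of $A_j$.

The set $Q$ is contained in the clique and is independent of the random edges. So with high probability every vertex outside the clique has at most $0.55|Q|$ neighbors in $Q$. For an index $j$ satisfying (6), such a vertex has at most $0.65|Q|$ neighbors in $A_j$, while a clique vertex has at least $0.9|Q|-1$. The cutoff $\frac34|A_j|$ lies between $0.675|Q|$ and $0.825|Q|$. This candidate is therefore the hidden clique.

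Return the largest candidate that is a clique. With high probability the hidden clique has $N^{\Omega(1)}$ vertices, and any clique containing an outside vertex has at most a $0.55$ fraction of them and $O(\log N)$ others. The hidden clique is then the unique largest one. We find it with probability at least $1/2-o(1)$, contradicting the hypothesis. □
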